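\documentclass[reqno,oneside,letterpaper]{amsart}
\usepackage{amsmath,amssymb,bm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{condMP}{Condition MP}
\newtheorem*{condCD}{Condition CD}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\PM}[1]{\mathcal M_1(#1)}
\newcommand{\NSE}[1]{{}^{*}#1}
\newcommand{\bpi}{\bm\pi}
\newcommand{\cat}{{}^{\frown}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\esssup}{ess\,sup}

\title{Statistical minimax theorems via iterated sequences of priors}
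\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Duanmu, Roy and Schrittesser proved that the minimax value of any statistical
decision problem is attained by an internal prior in a sufficiently saturated
nonstandard model. We replace the internal prior by ordinary finitely supported
priors placed on the leaves of a well-founded tree, with Bayes risk computed as
an iterated lower limit. Our main theorem determines exactly what countable trees
achieve when the sample and action spaces are standard Borel. They attain the
minimax value whenever the parameter space is separable and the risk functions
are lower semicontinuous, and also whenever the model is dominated and the loss
is lower semicontinuous on a Polish action space. Neither compactness nor
boundedness is assumed. The resulting hierarchy of lower values is strict at
every countable ordinal, and no countable bound on the rank suffices even for
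discrete problems with $0$--$1$ loss. We also characterize the nonstandard
extensions in which the nonstandard minimax theorem holds for these problems.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $r(\theta,\delta)$ be the risk of a procedure $\delta$ at a parameter
$\theta\in\Theta$, and let $r(\pi,\delta)$ be its Bayes risk under a countably
additive prior $\pi\in\PM\Theta$. For a convex class $\cC$ of procedures, the
\emph{minimax equality} is the assertion that
\begin{equation}\label{e.minimax}
V:=\inf_{\delta\in\cC}\sup_{\theta\in\Theta}r(\theta,\delta)
=\sup_{\pi\in\PM\Theta}\inf_{\delta\in\cC}r(\pi,\delta).
\end{equation}
It holds under compactness assumptions \cite{Wald,Fan,LeCam}, but fails already
in the game of naming the larger integer. Duanmu, Roy and Schrittesser
\cite[Thm.~3.5]{DRS} showed that, in a sufficiently saturated nonstandard
extension, one always has
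\begin{equation}\label{e.ns}
V=\max_{\Pi\in\NSE{\PM\Theta}}\ \inf_{\delta\in\cC}\
\st\bigl(\NSE r(\Pi,\NSE\delta)\bigr),
\end{equation}
where $\st$ is the standard part in $[0,\infty]$. Their maximizing prior amounts
to an ultrafilter limit along the finite subsets of $\cC$. This leaves open which
limiting operations nature needs in order to close the gap in \eqref{e.minimax}.
Are limits of ordinary sequences enough, and if so, how many times must they be
taken?

We answer both questions. Put priors $\pi_s$ on the leaves of a well-founded tree,
and define the risk of this family $\bpi$ by taking a lower limit at every other
node. A typical case is
\[
r(\bpi,\delta)=\liminf_{m\to\infty}\liminf_{n\to\infty}r(\pi_{m,n},\delta).
\]
If limits of transfinite sequences are allowed, such a family attains $V$ in every
decision problem. This is the easy part, and it implies \eqref{e.ns}. Our main
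theorem concerns \emph{iterated sequences}, in which every limit is along $\N$.
For the class $\cD$ of all randomized procedures, with standard Borel sample and
action spaces, it states that
\begin{equation}\label{e.intro}
\max_{\bpi\text{ an iterated sequence}}\ \inf_{\delta\in\cD}r(\bpi,\delta)
=\max_{\mu\in\PM\Theta}\ \inf_{\delta\in\cD}\ \esssup_\mu r(\cdot,\delta).
\end{equation}
Under weak semicontinuity assumptions the right side is $V$, and the priors can be
taken to have finite support. In those cases a countable standard object does the
work of the internal prior in \eqref{e.ns}. No infinitesimals, ultrafilters or
finitely additive measures are needed to evaluate it.

\subsection{Generalized Priors and Iterated Limits}
Apart from \eqref{e.ns}, the minimax theorems closest to ours use finite
additivity. Heath and Sudderth \cite{HS} allow finitely additive priors when risks
are bounded. Schervish, Seidenfeld, Stern and Kadane \cite{SSSK} treat losses
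bounded below by also allowing finitely additive randomization; see Cassese
\cite{Cassese} for a related abstract result. Recently, finitely additive measures
have been used to compute the minimax risk of arbitrary testing problems
\cite{LRR} and to construct equilibria of arbitrary bounded games \cite{KPS}.
To our knowledge, neither \eqref{e.intro} nor the hierarchy described below appears
in this literature.

The tools come from descriptive set theory. Iterated limits along $\N$ correspond
to the filters of Kat\v etov \cite{Katetov}, whose ranks were studied by Debs and
Saint Raymond \cite{DSR}. Our tree is obtained by an argument in the tradition of
Lusin's separation theorem and its convex versions, due to Preiss
\cite{Preiss73,Preiss26} and Holick\'y \cite{Holicky}. Transfinite iteration is
also familiar from weak$^*$ sequential closures of convex sets \cite{Ostrovskii}.

\subsection{Overview of the paper}
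Section~\ref{s.pre} defines iterated priors and the lower value $v_\alpha$
obtained from iterated sequences of rank at most $\alpha$. The classical lower
value is $v_0$. Section~\ref{s.main} contains the minimax theorem for arbitrary
problems, the main theorem (Theorem~\ref{t.main}), and a characterization of
admissibility. In Section~\ref{s.borel} we prove the following for problems with a
standard Borel sample space.
\begin{enumerate}
\item Let the action space be Polish. An iterated sequence of finitely supported
priors attains $V$ if $\Theta$ is separable and risks are lower semicontinuous, or
if the model is dominated and the loss is lower semicontinuous in the action.
\item For such problems, \eqref{e.ns} holds in any nonstandard extension with an
internal function dominating all standard elements of $\N^\N$. We give an exact
criterion, which fails in the ultrapower by a P-point.
\item A single sequence attains $V$ if the action space is $\sigma$-compact, the
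model is uniformly dominated, and the loss is bounded and lower semicontinuous in
the action.
\item For each $1\le\alpha<\omega_1$ there is a problem with $v_\alpha=V=1$ and
$v_\beta=0$ for all $\beta<\alpha$. The ranks required are unbounded in $\omega_1$
even when the parameter, sample and action spaces are all countable.
\end{enumerate}

\section{Preliminaries}\label{s.pre}

A statistical decision problem consists of nonempty measurable spaces
$(\Theta,\cF)$, $X$ and $A$ of parameters, observations and actions, a Markov
kernel $(P_\theta)$ from $\Theta$ to $X$, and a jointly measurable loss
$\ell\colon\Theta\times A\to[0,\infty]$. We assume that $\cF$ contains the
singletons. The set $\cD$ of randomized procedures consists of the Markov kernels
from $X$ to $A$. With the convention $0\cdot\infty=0$, put
\[
r(\theta,\delta)=\int_X\int_A\ell(\theta,a)\,\delta(x,da)\,P_\theta(dx),
\qquad r(\pi,\delta)=\int_\Theta r(\theta,\delta)\,\pi(d\theta).
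\]
Throughout, $\cC\subseteq\cD$ is nonempty and convex, and $V\in[0,\infty]$ is its
minimax value. In examples, $\cC=\cD$ unless we say otherwise. When $X$ is a
singleton we identify an action with the procedure that takes it.

\subsection{Notation for Trees}
Let $\N=\{0,1,\dots\}$. A \emph{tree} is a nonempty set $T$ of finite sequences of
ordinals which is closed under initial segments and \emph{has no infinite branch}.
We write $|t|$ for the length of $t$ and $t|i$ for its initial segment of length
$i$. The children of $t$ are its extensions $t\cat\xi$ in $T$. Let $\partial T$ be
the set of leaves, and let $T^\circ=T\setminus\partial T$. The rank function is
\[
\rho_T(t)=\sup\{\rho_T(t')+1:t'\text{ is a child of }t\},
\]
and the \emph{rank} of $T$ is $\rho_T(\emptyset)$.

Suppose that for each $t\in T^\circ$ there is an infinite cardinal $\kappa_t$ such
that the children of $t$ are the $t\cat\xi$ with $\xi<\kappa_t$. Any family
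$(x_s)_{s\in\partial T}$ in $[-\infty,\infty]$ extends to $T$ by the recursion
\[
x_t=\sup_{\eta<\kappa_t}\ \inf_{\eta\le\xi<\kappa_t}x_{t\cat\xi}.
\]
Its \emph{iterated lower limit} is $\Lim_s x_s=x_\emptyset$. We call $T$
\emph{full} if every $\kappa_t$ is $\omega$. A full tree is countable and has
countable rank.

\begin{definition}
An \emph{iterated prior} is a family $\bpi=(\pi_s)_{s\in\partial T}$ of priors,
with $T$ as in the preceding paragraph. Its risk is
$r(\bpi,\delta)=\Lim_s r(\pi_s,\delta)$, and its rank is that of $T$. It is an
\emph{iterated sequence} if $T$ is full. For $\alpha<\omega_1$, let
\[
v_\alpha=\sup\Bigl\{\inf_{\delta\in\cC}r(\bpi,\delta):
\bpi\text{ is an iterated sequence of rank at most }\alpha\Bigr\}.
\]
We say that $\bpi$ \emph{attains} $V$ if $\inf_{\delta\in\cC}r(\bpi,\delta)=V$.
\end{definition}

Every iterated prior satisfies
\begin{equation}\label{e.weak}
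r(\bpi,\delta)\le\sup_{\theta\in\Theta}r(\theta,\delta),
\end{equation}
so $v_0\le v_1\le\dots\le V$. As in \eqref{e.ns}, the procedure is fixed before
limits are taken. This differs from the classical notion of a least favorable
sequence, where $\inf_\delta$ comes inside the limit and one cannot exceed $v_0$.

Let $T$ be full. For $a\in\N^{T^\circ}$, define the nonempty set
\[
F_a=\{s\in\partial T:s(i)\ge a(s|i)\text{ for all }i<|s|\}.
\]
A \emph{thinning} of $T$ is a tree $T'\subseteq T$ in which every
$t\in T'\cap T^\circ$ has infinitely many children. Then
$\partial T'\subseteq\partial T$. To \emph{grow} a thinning, we start with the
root and add one node at each step: a node of $T^\circ$ already present receives a
new child. We schedule the steps so that every such node is served infinitely
often.

\begin{lemma}\label{l.basic}
Let $T$ be full, let $(x_s)_{s\in\partial T}$ be extended reals, and let $v\in\R$.
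\begin{enumerate}[label=\textup{(\roman*)}]
\item If $x_s\ge v$ on some $F_a$, then $\Lim_s x_s\ge v$. If $\Lim_s x_s>v$, then
$x_s>v$ on some $F_a$.
\item If $x_s\le v$ on the leaves of some thinning, then $\Lim_s x_s\le v$.
\item For nonnegative measurable functions $h_s$ on a measure space,
$\int\Lim_s h_s\le\Lim_s\int h_s$.
\item Given points $(y_s)_{s\in\partial T}$ of a compact metric space, there are a
thinning $T'$ and points $y_t$, $t\in T'\cap T^\circ$, such that
$y_{t\cat k}\to y_t$ along the children of $t$ in $T'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the second part of (i), whenever $t\in T^\circ$ and $x_t>v$, choose $a(t)$ with
$x_{t\cat k}>v$ for all $k\ge a(t)$. Put $a(t)=0$ otherwise. The remaining
assertions follow by induction on the rank, applied to the trees above the
children of the root. In (iii) the inductive step is Fatou's lemma. In (iv) it
consists of keeping a convergent subsequence of those children.
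\end{proof}

For a countable tree $T$, let $[t]$ be the set of extensions of $t$ in $T$,
including $t$, and let $[B]=\bigcup_{t\in B}[t]$. Embed $T$ in $\{0,1\}^T$ by
sending a node to the indicator of the set of its initial segments. Any limit of
such indicators is the indicator of a nonempty chain closed under initial
segments. Such a chain is finite, so the image is closed. Hence $T$ is a compact
metrizable space in which each $[t]$ is clopen. Weak convergence of measures on
$T$ refers to this topology.

\begin{example}\label{x.tree}
Let $T$ be a full tree of rank $\alpha\ge1$. The problem $\mathcal E_T$ has a
one-point sample space, $\Theta=\partial T$, the Polish action space
$A=\N^{T^\circ}$, and loss $\ell(s,a)=1_{F_a}(s)$. The loss is continuous in $a$.
For $\alpha=1$ this is the game of naming the larger integer. By
Lemma~\ref{l.basic}(i) and (iii), every $\delta$ satisfies
\[
\Lim_s r(s,\delta)\ge\int\Lim_s\ell(s,a)\,\delta(da)=1.
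\]
Thus $v_\alpha=V=1$, and the point masses at the leaves attain $V$.
\end{example}

\section{The Iterated Minimax Theorem}\label{s.main}

We begin with a form of the classical minimax theorem \cite{Fan} which allows
infinite values.

\begin{lemma}\label{l.compact}
Let $K$ be a nonempty compact metric space, let $u_j\colon K\to(-\infty,\infty]$,
$j\in J$, be lower semicontinuous, and let $v\in\R$. Suppose
$\sup_j\int u_j\,dm>v$ for every $m\in\PM K$. Then there is a finitely supported
probability $p$ on $J$ with $\sum_jp(j)u_j>v$ on $K$.
\end{lemma}
\begin{proof}
Let $G\subseteq C(K)$ consist of the functions lying below some finite convex
combination of the $u_j$. Let $O=\{\psi\in C(K):\min\psi>v\}$. Both sets are convex
and nonempty, and $O$ is open. If they are disjoint, the Hahn--Banach and Riesz
theorems give a nonzero signed measure $m$ with $\int\phi\,dm\le\int\psi\,dm$ for
all $\phi\in G$ and $\psi\in O$. Since $O$ is stable under adding nonnegative
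functions, $m$ is positive. After normalizing, $\int\phi\,dm\le v$ on $G$. Each
$u_j$ is an increasing limit of continuous functions, so $\int u_j\,dm\le v$ for all
$j$. This contradicts the hypothesis. Hence $G$ meets $O$.
\end{proof}

The next theorem uses only that the risk is nonnegative and affine in $\delta$, so
it has the full generality of \cite[Thm.~3.5]{DRS}. The induction is the usual
reduction of directed sets to chains \cite{Iwamura}.

\begin{theorem}\label{t.general}
For every decision problem and every convex class $\cC$, some iterated prior with
finitely supported priors at its leaves attains $V$.
\end{theorem}
\begin{proof}
Let $D\subseteq\cC$ be finite and nonempty, and let $v<V$ be real. On the simplex
of probabilities $w$ on $D$, the functions
$u_\theta(w)=\sum_{\delta\in D}w(\delta)r(\theta,\delta)$ are lower semicontinuous.
Integrating them against a probability on the simplex gives the risk function of a
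convex combination of $D$. By Lemma~\ref{l.compact}, some finitely supported prior
$\pi$ has $r(\pi,\delta)>v$ for all $\delta\in D$.

We show by induction on $|D|$ that for every nonempty $D\subseteq\cC$ there is an
iterated prior, with finitely supported priors at its leaves, whose risk is at
least $V$ on $D$. If $D=\{\delta_n:n\in\N\}$, take reals $c_n<V$ increasing to $V$.
Choose $\pi_n$ with $r(\pi_n,\delta_i)>c_n$ for $i\le n$. The sequence $(\pi_n)$ is
as required. If $D=\{\delta_\xi:\xi<\kappa\}$ with $\kappa=|D|$ uncountable, apply
the inductive hypothesis to each $\{\delta_\eta:\eta\le\xi\}$, and attach the result
at the $\xi$th child of a new root. Each $\delta\in D$ has risk at least $V$ at a
final segment of these children, and hence at the root. Finally take $D=\cC$ and
use \eqref{e.weak}.
\end{proof}

Any $\bpi$ attaining $V$ yields \eqref{e.ns}. Indeed, given $v<V$ and finitely many
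procedures, we can walk from the root to a leaf while keeping all their risks above
$v$. Saturation then supplies a maximizer in the nonstandard extension of the set
of leaf priors.

The proof of Theorem~\ref{t.general} uses uncountable branching whenever $\cC$ is
uncountable. The following lemma lets us avoid this.

\begin{lemma}\label{l.tree}
Let $Z$ be a nonempty standard Borel space, let $J$ be countable, and let
$W\in(-\infty,\infty]$. For $j\in J$, let $u_j\colon Z\to(-\infty,\infty]$ be Borel
and bounded below. Suppose that
\[
\sup_{j\in J}\int u_j\,dm\ge W\qquad\text{for every }m\in\PM Z.
\]
Then there are a full tree $T$ of positive rank and finitely supported
probabilities $(p_s)_{s\in\partial T}$ on $J$ with the following property. For each
$z\in Z$ and real $v<W$ there is $g\in\N^\N$ such that
\[
\sum_jp_s(j)u_j(z)>v\quad\text{whenever $s\in\partial T$ and $s(i)\ge g(i)$ for all
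$i<|s|$.}
\]
In particular, $\Lim_s\sum_jp_s(j)u_j(z)\ge W$ for every $z\in Z$.
\end{lemma}
\begin{proof}
A Borel map from a Polish space to a second countable space becomes continuous in a
finer Polish topology with the same Borel sets \cite[Thm.~13.11]{Kechris}. Every
nonempty Polish space is a continuous image of $\N^\N$ \cite[Thm.~7.9]{Kechris}.
Applying these facts to $(u_j)_j\colon Z\to[-\infty,\infty]^J$, we get a Borel
surjection $\N^\N\to Z$ whose composition with each $u_j$ is continuous. The
hypothesis passes to these compositions by taking image measures. So we may assume
that $Z=\N^\N$ and that each $u_j$ is continuous.

Fix reals $c_n<W$ increasing to $W$. For a nonempty finite sequence $s$ of natural
numbers, let
\[
N_s=\{z\in\N^\N:z(i)\le s(i)\text{ for all }i<|s|\}.
\]
Call $s$ \emph{good} if some finitely supported probability $p_s$ on $J$ satisfies
$\sum_jp_s(j)u_j>c_{s(0)}$ on $N_s$. The empty sequence is not good.

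We claim that every $f\in\N^\N$ has a good initial segment. The set
$K_f=\{z:z\le f\}$ is compact. By Lemma~\ref{l.compact}, there is $p$ such that the
open set $O=\{\sum_jp(j)u_j>c_{f(0)}\}$ contains $K_f$. Suppose that for each
$n\ge1$ there is $z_n\in N_{f|n}\setminus O$. Then $z_n(i)\le f(i)$ for $n>i$, so a
diagonal subsequence converges to a point of $K_f\setminus O$. This is impossible.
Hence some $N_{f|n}$ lies in $O$, which proves the claim.

Let $T$ consist of the finite sequences of natural numbers with no good proper
initial segment. By the claim, $T$ has no infinite branch. A good $s\in T$ is a
leaf, and any other $s\in T$ has every $s\cat k$ as a child. So $T$ is full, has
positive rank, and its leaves come with probabilities $p_s$.

Given $z$ and $v<W$, choose $n$ with $c_n\ge v$. Let $g(0)=\max\{z(0),n\}$ and
$g(i)=z(i)$ for $i>0$. If a leaf $s$ satisfies $s(i)\ge g(i)$ for all $i<|s|$, then
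$z\in N_s$, and so $\sum_jp_s(j)u_j(z)>c_{s(0)}\ge v$. The last assertion follows
from Lemma~\ref{l.basic}(i) with $a(t)=g(|t|)$.
\end{proof}

We use two conditions on $\cC$. The first holds for $\cC=\cD$ whenever $X$ and $A$
are standard Borel (Lemma~\ref{l.mp}).

\begin{condMP}[measurable parametrization]
For every prior $\mu$ there are a standard Borel space $Z$ and procedures
$\delta_z\in\cC$, $z\in Z$, such that:
\begin{enumerate}[label=(\alph*)]
\item $(\theta,z)\mapsto r(\theta,\delta_z)$ is jointly measurable;
\item for each $\delta\in\cC$ there is $z$ with
$r(\cdot,\delta)=r(\cdot,\delta_z)$ $\mu$-almost everywhere;
\item for each $m\in\PM Z$ there is $\delta\in\cC$ with
$r(\cdot,\delta)=\int r(\cdot,\delta_z)\,m(dz)$ $\mu$-almost everywhere.
\end{enumerate}
\end{condMP}

\begin{condCD}[countable determination]
There is a nonempty countable $\Theta_0\subseteq\Theta$ with
$\inf_{\delta\in\cC}\sup_{\theta\in\Theta_0}r(\theta,\delta)=V$.
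\end{condCD}

We can now prove the main result.

\begin{theorem}\label{t.main}
Suppose \textup{(MP)} holds. Then
\begin{equation}\label{e.main}
\max_{\bpi\textup{ an iterated sequence}}\ \inf_{\delta\in\cC}r(\bpi,\delta)
=\max_{\mu\in\PM\Theta}\ \inf_{\delta\in\cC}\ \esssup_\mu r(\cdot,\delta),
\end{equation}
and both maxima exist. If \textup{(CD)} also holds, the common value is $V$, and it
is attained by an iterated sequence of priors supported on finite subsets of
$\Theta_0$.
\end{theorem}
\begin{proof}
Write $V_\mu=\inf_{\delta\in\cC}\esssup_\mu r(\cdot,\delta)$. If $\mu\ll\mu'$ then
$V_\mu\le V_{\mu'}$. Any countably many priors are dominated by a mixture of them,
so $\sup_\mu V_\mu$ is attained. For the same reason, the priors in an iterated
sequence $\bpi$ are dominated by a single $\mu$. Then
$r(\bpi,\delta)\le\esssup_\mu r(\cdot,\delta)$ for all $\delta$. This proves
``$\le$'' in \eqref{e.main}.

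For the converse, fix a maximizing $\mu$ and take $(\delta_z)_{z\in Z}$ from (MP).
The map in (a) is measurable for $\cF_0\otimes\mathcal B(Z)$, for some
$\sigma$-algebra $\cF_0\subseteq\cF$ generated by a countable algebra $\mathcal G$.
Let $J=\{B\in\mathcal G:\mu(B)>0\}$, and put $\mu_B=\mu(\,\cdot\mid B)$ for $B\in J$.
Every $\cF_0$-measurable $h\ge0$ satisfies
\begin{equation}\label{e.ess}
\sup_{B\in J}\int h\,d\mu_B\ge\esssup_\mu h.
\end{equation}
Indeed, suppose the left side is $c<\infty$. Then $h$ is integrable and
$\int_Bh\,d\mu\le c\mu(B)$ on $\mathcal G$. By the monotone class theorem this holds
on $\cF_0$, and taking $B=\{h>c\}$ shows that this set is null.

Let $u_B(z)=r(\mu_B,\delta_z)$. For $m\in\PM Z$, the function
$h=\int r(\cdot,\delta_z)\,m(dz)$ is $\cF_0$-measurable, and
$\esssup_\mu h\ge V_\mu$ by (c). Tonelli's theorem and \eqref{e.ess} give
$\sup_B\int u_B\,dm\ge V_\mu$. Apply Lemma~\ref{l.tree} with $W=V_\mu$, and put
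$\pi_s=\sum_Bp_s(B)\mu_B$. Then $r(\bpi,\delta_z)\ge V_\mu$ for all $z$. Since
$\pi_s\ll\mu$ for every $s$, (b) extends this inequality to all $\delta\in\cC$. This
proves \eqref{e.main}, with attainment on the left.

Now suppose (CD) holds. Apply (MP) to a prior which gives positive mass to every
point of $\Theta_0$, so that the identities in (b) and (c) hold throughout
$\Theta_0$. By (c) and (CD), Lemma~\ref{l.tree} applies with $J=\Theta_0$,
$u_\theta(z)=r(\theta,\delta_z)$ and $W=V$. By (b) and \eqref{e.weak}, the priors
$\pi_s=p_s$ attain $V$, and no iterated sequence exceeds $V$.
\end{proof}

\subsection{Bayes Optimality of Minimax and Admissible Procedures}
If $\bpi$ attains $V$ and $\delta_0$ is minimax in $\cC$, then \eqref{e.weak} gives
$r(\bpi,\delta_0)=V\le r(\bpi,\delta)$ for all $\delta\in\cC$. So all minimax
procedures are Bayes under the same iterated prior.

Lemma~\ref{l.tree} also characterizes admissibility. The criterion is modeled on
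those of Blyth \cite{Blyth} and Stein \cite{Stein}, except that the competing
procedure is fixed before limits are taken. It is a standard counterpart of the
characterization by internal priors in \cite{DRSadm}.

\begin{theorem}
Suppose \textup{(MP)} holds and $\Theta$ has a separable topology in which
$r(\cdot,\delta)$ is lower semicontinuous for each $\delta\in\cC$. Let
$\delta_0\in\cC$ have finite continuous risk, and put
$\Delta(\theta,\delta)=r(\theta,\delta)-r(\theta,\delta_0)$. Then $\delta_0$ is
admissible in $\cC$ if and only if for each $\theta_0\in\Theta$ there are a full tree
$T$ and finitely supported finite measures $(\nu_s)_{s\in\partial T}$ with
$\nu_s(\{\theta_0\})\ge1$ and
\[
\Lim_s\int\Delta(\theta,\delta)\,\nu_s(d\theta)\ge0\qquad\text{for all }\delta\in\cC.
\]
\end{theorem}
\begin{proof}
If $\Delta(\cdot,\delta)\le0$ and $\Delta(\theta_0,\delta)<0$, then every integral
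above is at most $\Delta(\theta_0,\delta)$. So the condition implies admissibility.

Conversely, let $\delta_0$ be admissible, and let $\Theta_0$ be a countable dense set
containing $\theta_0$. Every $\delta\in\cC$ satisfies
\[
\sup_{\theta\in\Theta_0,\ n\ge1}
\bigl[\Delta(\theta_0,\delta)+n\Delta(\theta,\delta)\bigr]\ge0.
\]
This is clear if $\Delta(\cdot,\delta)$ is positive somewhere on $\Theta_0$.
Otherwise $\Delta(\cdot,\delta)\le0$ on $\Theta$ by lower semicontinuity, and it
vanishes by admissibility. Apply (MP) to a prior charging every point of $\Theta_0$.
By (c), Lemma~\ref{l.tree} applies with $W=0$ to the functions
$u_{\theta,n}(z)=\Delta(\theta_0,\delta_z)+n\Delta(\theta,\delta_z)$. Writing
$e_\theta$ for the point mass at $\theta$, take
$\nu_s=e_{\theta_0}+\sum_{\theta,n}p_s(\theta,n)\,n\,e_\theta$ and use (b).
\end{proof}

\section{Results for Borel Statistical Decision Problems}\label{s.borel}

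We first verify the hypotheses of Theorem~\ref{t.main} for broad classes of
problems. We then return to \eqref{e.ns}, and finally ask which ranks are needed.

\subsection{A Minimax Theorem without Compactness}

\begin{lemma}\label{l.mp}
If $X$ and $A$ are standard Borel, then $\cD$ satisfies \textup{(MP)}.
\end{lemma}
\begin{proof}
Let $Z=\PM{X\times A}$. By the disintegration theorem with a parameter
\cite[Cor.~7.27.1]{BS}, there is a Markov kernel $q$ from $Z\times X$ to $A$ such
that $Q(dx,da)=Q_X(dx)\,q(Q,x,da)$ for every $Q\in Z$, where $Q_X$ is the marginal on
$X$. Put $\delta_Q=q(Q,\cdot,\cdot)$. Part (a) holds because integration against a
kernel preserves joint measurability. For (c), take
$\delta(x,\cdot)=\int q(Q,x,\cdot)\,m(dQ)$ and use Tonelli's theorem.

For (b), let $\lambda=\int P_\theta\,\mu(d\theta)$ and
$Q(dx,da)=\lambda(dx)\delta(x,da)$. The $\sigma$-algebra of $A$ is countably
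generated, so $\delta(x,\cdot)=\delta_Q(x,\cdot)$ outside a $\lambda$-null set. That
set is $P_\theta$-null for $\mu$-almost every $\theta$.
\end{proof}

Together with Theorem~\ref{t.main}, this proves \eqref{e.intro}.

\begin{theorem}\label{t.borel}
Let $X$ be standard Borel and $A$ Polish. Suppose that one of the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Theta$ has a separable topology in which all risk functions are lower
semicontinuous. \textup{(}This covers every countable $\Theta$.\textup{)}
\item The model is dominated by a $\sigma$-finite measure, and $\ell(\theta,\cdot)$
is lower semicontinuous for every $\theta$.
\end{enumerate}
Then
\[
\inf_{\delta\in\cD}\sup_{\theta\in\Theta}r(\theta,\delta)
=\max_{\bpi}\inf_{\delta\in\cD}r(\bpi,\delta),
\]
where $\bpi$ ranges over iterated sequences of finitely supported priors.
\end{theorem}
\begin{proof}
By Lemma~\ref{l.mp} and Theorem~\ref{t.main}, it suffices to verify (CD). In case
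(i), any countable dense set will do.

In case (ii), let $\mathcal H$ be the countable set of finite maxima of functions
$c1_O$, where $c\ge0$ is rational and $O$ belongs to a fixed countable base of $A$.
For each $\theta$, the $h\in\mathcal H$ below $\ell(\theta,\cdot)$ form an upward
directed family with supremum $\ell(\theta,\cdot)$. Let
$\Theta_h=\{\theta:h\le\ell(\theta,\cdot)\}$. The model is separable in total
variation, because $L^1$ of a $\sigma$-finite measure on $X$ is separable. Choose a
countable subset of each $\Theta_h$ whose distributions are dense in
$\{P_\theta:\theta\in\Theta_h\}$, and let $\Theta_0$ be the union of these subsets.

Suppose $r(\theta,\delta)>v$. By monotone convergence there is $h\in\mathcal H$ with
$\theta\in\Theta_h$ and $\iint h(a)\,\delta(x,da)P_\theta(dx)>v$. As $h$ is bounded,
the same inequality holds for some $\theta'\in\Theta_0\cap\Theta_h$. Then
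$r(\theta',\delta)>v$. So every risk function has the same supremum on $\Theta_0$ as
on $\Theta$.
\end{proof}

\subsection{The Nonstandard Minimax Theorem without Saturation}
In this subsection, a nonstandard extension is only assumed to satisfy transfer, and
decision problems belong to its standard universe. Theorem~\ref{t.main} shows that the
problems $\mathcal E_T$ are universal test cases for \eqref{e.ns}. Recall that a free
ultrafilter on $\N$ is a \emph{P-point} if, for any countably many of its members, it
has a member contained in each of them up to a finite set.

\begin{theorem}\label{t.ns}
For a nonstandard extension, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Equation \eqref{e.ns} holds whenever \textup{(MP)} and \textup{(CD)} hold.
\item For every full tree $T$ of positive rank there is
$\Lambda\in\NSE{\PM{\partial T}}$ with $\Lambda(\NSE{F_a})\approx1$ for all
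$a\in\N^{T^\circ}$.
\end{enumerate}
They hold if some $H\in\NSE{(\N^\N)}$ satisfies $H\ge\NSE g$ pointwise for every
$g\in\N^\N$. They fail in the ultrapower by a P-point.
\end{theorem}
\begin{proof}
Applying (i) to $\mathcal E_T$ gives (ii). Assume (ii). Let
$(\pi_s)_{s\in\partial T}$ attain $V$, as constructed in Theorem~\ref{t.main}, and let
$\Pi$ be the internal mixture of these priors with weights $\Lambda$. Let
$\delta\in\cC$ and $0\le v<V$. By Lemma~\ref{l.basic}(i), $r(\pi_s,\delta)>v$ on some
$F_a$. Transfer gives
$\NSE r(\Pi,\NSE\delta)\ge v\Lambda(\NSE{F_a})\approx v$. Hence
$\st\NSE r(\Pi,\NSE\delta)\ge V$. Also by transfer, the risk of $\NSE\delta$ under any
internal prior is at most $\sup_\theta r(\theta,\delta)$. This proves (i).

Given $H$, compose it with the extension of an injection $T^\circ\to\N$. This gives
$b\in\NSE{(\N^{T^\circ})}$ with $b\ge\NSE a$ for all standard $a$. The internal set
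$F_b$ is nonempty and lies in every $\NSE{F_a}$. A point mass in $F_b$ witnesses (ii).

Finally, let $\mathcal U$ be a P-point, and let $T$ be the full tree with
$\partial T=\N^2$. In the ultrapower, $\Lambda$ is represented by probabilities
$\lambda_n$ on $\N^2$. Put $c_n(i)=\lambda_n(\{i\}\times\N)$ and
$c(i)=\lim_{\mathcal U}c_n(i)$. There is $E\in\mathcal U$ along which $c_n(i)\to c(i)$
for every $i$. Given $\eps>0$, choose $K$ with $\sum_{i\ge K}c(i)<\eps$. Let $i_n$ be
the largest $i\le n$ with $\sum_{K\le j<i}c_n(j)<\eps$. Then $i_n\to\infty$ along $E$.
Choose $h_n$ with $\lambda_n(\N\times[h_n,\infty))<\eps$, and set
\[
a(\emptyset)=K,\qquad
a((i))=\max\bigl(\{0\}\cup\{h_n:n\in E,\ i_n\le i\}\bigr).
\]
Split $F_a$ according to whether the first coordinate is below $i_n$. This gives
$\lambda_n(F_a)<2\eps$ for $n\in E$, so $\Lambda(\NSE{F_a})<2\eps$.
\end{proof}

Free ultrapowers over $\N$ are $\aleph_1$-saturated, and P-points exist under the
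continuum hypothesis. So it is consistent that \eqref{e.ns} fails in an
$\aleph_1$-saturated extension, even for countable $\Theta$.

\subsection{The Hierarchy of Lower Values}
We start with a case in which rank one suffices. The proof combines truncation with the
compactness argument of Wald and Le Cam. Call the model \emph{uniformly dominated} if
there is a probability $\lambda$ on $X$ such that for each $\eps>0$ there is $\eta>0$
with $\sup_\theta P_\theta(E)<\eps$ whenever $\lambda(E)<\eta$.

\begin{theorem}\label{t.one}
Let $\cC=\cD$, let $X$ be standard Borel, and let $A$ be a $\sigma$-compact metric space.
Suppose the model is uniformly dominated, and the loss is bounded and lower
semicontinuous in the action. Then a sequence of finitely supported priors attains $V$.
\end{theorem}
\begin{proof}
By the Borel isomorphism theorem we may take $X$ to be compact metric. Let $K_n$ be
nonempty compact sets increasing to $A$. The set $Z_n$ of probabilities on $X\times K_n$
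with first marginal $\lambda$ is convex, weakly compact and metrizable. Put
$f_\theta=dP_\theta/d\lambda$ and $u_\theta(Q)=\int f_\theta(x)\ell(\theta,a)\,dQ$.
Approximating $f_\theta$ in $L^1(\lambda)$ by nonnegative continuous functions shows
that $u_\theta$ is a uniform limit of lower semicontinuous functions on $Z_n$. So it is
lower semicontinuous. The barycenter of any $m\in\PM{Z_n}$ has the form
$\lambda(dx)\delta(x,da)$, and then $\int u_\theta\,dm=r(\theta,\delta)$.
Lemma~\ref{l.compact} gives a finitely supported $\pi_n$ with
$r(\pi_n,\delta)>V-2^{-n}$ for all $\delta$ taking actions in $K_n$.

Given any $\delta$, form $\delta_n$ by moving the mass outside $K_n$ to a fixed point of
$K_0$. Then
\[
\sup_\theta|r(\theta,\delta)-r(\theta,\delta_n)|
\le\|\ell\|_\infty\sup_\theta\int\delta(x,A\setminus K_n)\,P_\theta(dx).
\]
The integrand is at most $1$ and tends to $0$ in $\lambda$-measure. By uniform
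domination the right side tends to $0$. Hence $\liminf_nr(\pi_n,\delta)\ge V$.
\end{proof}

If either $\sigma$-compactness or uniform domination is dropped, no countable bound on
the rank survives. Without $\sigma$-compactness, every rank occurs.

\begin{theorem}\label{t.strict}
For each $1\le\alpha<\omega_1$ there is a problem with a one-point sample space, a
countable parameter space, a Polish action space and a $0$--$1$ loss continuous in the
action, such that
\[
v_\beta=0\quad\text{for all }\beta<\alpha,\qquad v_\alpha=V=1.
\]
\end{theorem}
\begin{proof}
Define full trees $T_\gamma$ of rank $\gamma<\omega_1$ recursively. Let
$T_0=\{\emptyset\}$. For $\gamma>0$, choose a nondecreasing sequence $(\gamma_k)$ with
$\sup_k(\gamma_k+1)=\gamma$, and attach $T_{\gamma_k}$ at the $k$th child of the root.
Then $T=T_\alpha$ satisfies
\begin{equation}\label{e.rank}
\gamma<\rho_T(t)\quad\Longrightarrow\quad
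\rho_T(t\cat k)\ge\gamma\text{ for all large }k.
\end{equation}
We use the problem $\mathcal E_T$, for which $v_\alpha=V=1$ by Example~\ref{x.tree}.

Let $\bpi=(\pi_u)_{u\in\partial U}$ be an iterated sequence of rank less than $\alpha$,
and let $\eps>0$. We construct an action $a$ with $r(\bpi,a)\le\eps$. For
$u\in\partial U$, regard $\nu_u=\pi_u$ as a probability on the compact space $T$.
Lemma~\ref{l.basic}(iv) gives a thinning $U'$ and probabilities $\nu_u$ at its other
nodes, each the weak limit of those at its children.

We grow a thinning $U''\subseteq U'$. When $u$ is added, we choose a finite
$G_u\subseteq T^\circ$ and define $a$ at those points of $G_u$ where it is still
undefined. With
\[
D_u=\bigcup\{[t\cat k]:t\in G_u,\ k<a(t)\},
\]
we require that
\begin{equation}\label{e.inv}
\rho_T(t)>\rho_U(u)\ \text{ for all }t\in G_u,
\qquad\nu_u(G_u\cup D_u)>1-\eps.
\end{equation}
At the root, take $G_\emptyset=\{\emptyset\}$ and $a(\emptyset)$ large enough.

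Suppose $u$ is to receive a new child. So far $a$ is defined at finitely many nodes. By
\eqref{e.rank} there is $M$ such that, for all $t\in G_u$ and $k\ge M$, the value
$a(t\cat k)$ is undefined and $\rho_T(t\cat k)\ge\rho_U(u)\ge1$. The set
\[
O=D_u\cup\bigcup_{t\in G_u}\Bigl([t]\setminus\bigcup_{k<M}[t\cat k]\Bigr)
\]
is clopen and contains $G_u\cup D_u$. So some unused child $u'$ of $u$ in $U'$ has
$\nu_{u'}(O)>1-\eps$. For $M'\ge M$, consider
\[
G_{u'}=G_u\cup\{t\cat k:t\in G_u,\ M\le k\le M'\},
\]
with $a=M'$ at the new nodes. The rank condition in \eqref{e.inv} holds for $u'$ because
$\rho_U(u')<\rho_U(u)$. As $M'\to\infty$, the sets $G_{u'}\cup D_{u'}$ increase to $O$.
So the measure condition holds for large $M'$. Fix such an $M'$ and add $u'$.

At the end, put $a=0$ wherever it is undefined. Let $u$ be a leaf of $U''$. The prior
$\pi_u$ is carried by $\partial T$, so $\pi_u(G_u)=0$ and $\pi_u(D_u)>1-\eps$. Since
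$D_u\cap F_a=\emptyset$, we get $r(\pi_u,a)<\eps$. By Lemma~\ref{l.basic}(ii),
$r(\bpi,a)\le\eps$.
\end{proof}

Without uniform domination, arbitrarily large countable ranks are needed even in
entirely discrete problems.

\begin{theorem}\label{t.discrete}
For each $\alpha<\omega_1$ and integer $k\ge2$ there is a problem with countable
$\Theta$, $X$ and $A$, with $0$--$1$ loss, and with each $P_\theta$ uniform on $k$
points, such that $V=1$ and $v_\alpha\le1/k$.
\end{theorem}
\begin{proof}
Let $S$ be the countable tree of strictly decreasing finite sequences of ordinals below
$\omega\cdot(\alpha+1)$, and let $S_n$ be its set of nodes of length $n$. Take $X=\N$ and
$A=S$. A parameter is a tuple $\theta=(n_1,B_1,\dots,n_k,B_k)$ with $n_1<\dots<n_k$ in
$\N$ and $B_i\subseteq S_{n_i}$ finite. Let $P_\theta$ be uniform on
$\{n_1,\dots,n_k\}$. The loss $\ell(\theta,\cdot)$ is $0$ on
\[
Z_\theta=\bigcup_{i=1}^k\Bigl((S_{n_i}\setminus B_i)\cup
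\bigcup_{j<i}\bigl(S_{n_i}\cap[B_j]\bigr)\Bigr)
\]
and $1$ elsewhere.

\emph{Step 1: $V=1$.} Fix $\delta$ and write $\delta_n=\delta(n,\cdot)$. Choose an
infinite $M\subseteq\N$ along which $\delta_n$ converges weakly to a probability $\gamma$
on $S$ and, for each $m$, $\delta_n(S_m)$ converges to some $\lambda_m$. Let
$R_m=\bigcup_{n\ge m}S_n$. Then $\sum_m\lambda_m\le1$ and $\gamma(R_m)\to0$.

Given $\eta>0$, we choose $n_1,B_1,n_2,B_2,\dots$ in this order. Take $n_i\in M$ larger
than its predecessors and so large that $\lambda_{n_i}<\eta$, $\gamma(R_{n_i})<\eta$,
and for all $j<i$,
\[
\delta_{n_j}(S_{n_i})<\eta,\qquad\delta_{n_i}(S_{n_j})<\eta,\qquad
\delta_{n_i}([B_j])<\eta.
\]
The first inequality holds eventually because the levels of $S$ are disjoint. The second
does because $\lambda_{n_j}<\eta$. The third does because $[B_j]$ is a clopen subset of
$R_{n_j}$. Next choose a finite $B_i\subseteq S_{n_i}$ with
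$\delta_{n_i}(S_{n_i}\setminus B_i)<\eta$. The resulting $\theta$ satisfies, for every $i$,
\[
\delta_{n_i}(Z_\theta)\le\sum_{j\ne i}\delta_{n_i}(S_{n_j})
+\delta_{n_i}(S_{n_i}\setminus B_i)+\sum_{j<i}\delta_{n_i}([B_j])<2k\eta.
\]
Hence $r(\theta,\delta)>1-2k\eta$, and $V=1$.

\emph{Step 2: disjoint blocks of observations.} Let $\bpi=(\pi_u)_{u\in\partial U}$ be an
iterated sequence of rank at most $\alpha$, and let $\eps>0$. For $u\in\partial U$, let
$\nu_u=\int P_\theta\,\pi_u(d\theta)$. The subprobabilities on $\N$ form a compact
metrizable space under pointwise convergence. So Lemma~\ref{l.basic}(iv) gives a
thinning $U'$ and subprobabilities $\nu_u$ at its other nodes, each the pointwise limit
of those at its children.

We grow a thinning $U''\subseteq U'$ together with pairwise disjoint finite sets
$I_u\subseteq\N$. With $G_u=\bigcup_{i\le|u|}I_{u|i}$, we require that
\begin{equation}\label{e.block}
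\nu_u(\N\setminus G_u)<\eps.
\end{equation}
At the root, take a large enough finite set. Suppose $u$ is to receive a new child, and
let $H$ be the union of the sets chosen so far. The set $H\setminus G_u$ is finite and
has $\nu_u$-measure less than $\eps$. So some unused child $u'$ of $u$ in $U'$ has
$\nu_{u'}(H\setminus G_u)<\eps$. A large enough finite $I_{u'}\subseteq\N\setminus H$
then gives \eqref{e.block} for $u'$.

\emph{Step 3: the procedure.} Define $t_u\in S$ for $u\in U''$ by recursion on $|u|$.
Start from the sequence assigned to the parent of $u$, or from $\emptyset$ if $u$ is the
root. Append a strictly decreasing sequence from the interval
\[
\bigl[\,\omega\cdot\rho_U(u),\ \omega\cdot(\rho_U(u)+1)\,\bigr)
\]
whose length exceeds every element of $I_u$. Since $\rho_U\le\alpha$ and $\rho_U$
strictly decreases along branches, $t_u\in S$. Define a nonrandomized procedure by
$d(n)=t_u|n$ for $n\in I_u$, and $d(n)=\emptyset$ if $n$ lies in no $I_u$.

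Let $u$ be a leaf of $U''$. Then $d(n)=t_u|n$ for all $n\in G_u$. Fix $\theta$. If
$n_i\in G_u$ and $\ell(\theta,d(n_i))=1$, then $t_u|n_i\in B_i$ and $t_u|n_j\notin B_j$
for all $j<i$. At most one $i$ has this property. Therefore
\[
r(\theta,d)\le\frac1k+P_\theta(\N\setminus G_u).
\]
Integrating against $\pi_u$ and using \eqref{e.block} gives $r(\pi_u,d)\le1/k+\eps$. By
Lemma~\ref{l.basic}(ii), $r(\bpi,d)\le1/k+\eps$.
\end{proof}

By Theorem~\ref{t.borel}, each of these discrete problems has $v_\beta=1$ for some
countable $\beta>\alpha$. We close with two problems in which no iterated sequence comes
close to $V$. They show that uncountable branching cannot be removed from
Theorem~\ref{t.general}.

\begin{example}
Condition (CD) cannot be omitted from the last assertion of Theorem~\ref{t.main}. Let
$X$ be a singleton and $\Theta=A=\N^\N$. Let $\ell(\theta,a)=1$ if $\theta(n)>a(n)$ for
infinitely many $n$, and let it be $0$ otherwise. Given $m\in\PM{\N^\N}$, choose $h$ with
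$m\{g:g(n)\ge h(n)\}<2^{-n}$ for all $n$. By the Borel--Cantelli lemma, $m$-almost every
$g$ is eventually below $h$. Applied to a procedure, this shows that $V=1$. Applied to a
prior, it shows that both sides of \eqref{e.main} are $0$.
\end{example}

\begin{example}
Convexity cannot replace part (c) of (MP). We adapt a construction of Solecki
\cite{Solecki}. Let $X$ be a singleton, and let $A=\{0,1\}^\N$ carry the fair coin
measure $\lambda$. Let $\Theta$ be the countable set of clopen $\theta\subseteq A$ with
$\lambda(\theta)\le1/2$, and put $\ell(\theta,a)=1_\theta(a)$. The class $\cC$ of
finitely supported randomizations is convex and satisfies (a), (b) and (CD). Every finite
subset of $A$ lies in some $\theta$, so $V=1$. However, Lemma~\ref{l.basic}(iii) gives
$\int r(\bpi,a)\,\lambda(da)\le1/2$ for every iterated sequence $\bpi$. Hence
$v_\alpha\le1/2$ for all $\alpha<\omega_1$.
\end{example}

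\end{document}
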